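\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,natbib}
\def\P{{\mathbb{P}}}
\newcommand{\wt}{\widetilde}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Theorem}{Theorem}[section]
\numberwithin{equation}{section}

\begin{document}
\title{\bf The range of identification in competing risks models with an endogenous treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies which quantiles are identified in the instrumental competing risks model of Beyhum, Florens and Van Keilegom. Their theorem stops at the first quantile where one treatment arm runs out of observed failures from the cause of interest. For any numbers of arms and instrument values, we replace this threshold by an arm-specific one, given by a max--min formula, and we prove a converse. When the whole structural model is used, competing risks alone cause no loss of identification, and the cause probabilities can be recovered. For a binary treatment, we replace the rank condition by a necessary and sufficient condition. Finally, when only the cause of interest is modeled, we derive the sharp identified set, with closed-form bounds in the binary case.
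\end{abstract}

\section{Introduction}

A subject who fails from one cause is never seen to fail from another. If, in addition, subjects choose their treatment and follow-up is limited, it is not clear how much can be learned about the effect of the treatment. \citet{BFV}, henceforth BFV, address this question with a categorical treatment, a categorical instrument and the rank invariance assumption of \citet{CH}. Their Theorem 3.1 identifies the quantiles of the cause-specific cumulative incidence below a level $u_Y$. This level is reached as soon as censoring, selection or the competing risk ends the observed failures of interest in one arm. Above $u_Y$, they give an outer set which is not sharp. They leave open the identification of the probability of failing from each cause.

We obtain three results. First, Theorem \ref{main} gives each arm $\ell$ its own threshold $u_\ell^*$. Under a nondegeneracy condition, quantiles are identified below it. When only the cause of interest is modeled, as in the theorem of BFV, the finite quantiles above it are not identified, with at most finitely many exceptions. The structural model of BFV also describes the competing cause, although their theorem does not use this part. Using it raises the threshold, up to $1$ in the absence of censoring. In both cases we obtain, under sufficient follow-up, a necessary and sufficient condition for the identification of the cause probabilities. The end of follow-up may depend on the instrument, which BFV exclude.

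Second, for a binary treatment, Theorem \ref{binary} shows that a quantile below $u_Y$ is identified if and only if the instrument moves the treatment in every neighborhood of that quantile. No smoothness is needed, and the instrument may be irrelevant elsewhere. Third, Theorem \ref{sharp} gives the sharp identified set over the observed durations, without any rank condition.

Several earlier results are close to ours. Without competing risks, \citet[Section 3.4 of the arXiv version]{BFV2} observe that the control arm can be identified further than the treated arm when the treatment and the instrument are binary and noncompliance is one-sided. They leave other designs to a case-by-case analysis. Our formula covers all such designs. \citet[Lemma 3.1 of the arXiv version]{F} shows, for a smooth system, that full rank along the true solution path gives uniqueness among monotone paths. Our continuation step is a version of his argument; what is new here is how far the path can be followed. For a binary treatment, \citet{VX} weaken the rank condition of \citet{CH} to a piecewise monotonicity condition and also consider outcomes with mass points. \citet{BZ} allows finitely many points of irrelevance. Theorem \ref{binary} places no restriction on the set where the effect of the instrument vanishes or changes sign.

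On partial identification, \citet{CR} give a general theory of sharp sets in instrumental models. Our closed-form bounds use the density envelope that \citet{K} employs under instrument independence. Later work on censored durations under rank invariance \citep{BTV,TBV} has focused on semiparametric models.

Section \ref{sec.model} sets out the model and Section \ref{sec.ident} states the results. Section \ref{sec.ex} gives examples and Section \ref{sec.conc} lists what remains open. Appendix A discusses the identification assumptions of BFV. All proofs are in Appendix B.

\section{The model}\label{sec.model}

\subsection{Structural model}

The treatment $Z$ has support $\{1,\dots,L\}$, whose elements we call arms. The instrument $W$ has support $\{1,\dots,K\}$. Let $T\in[0,\infty)$ be the failure time, $E\in\{1,2\}$ its cause and $C\in[0,\infty]$ the censoring time. The observables are $(Y,\delta E,Z,W)$, with $Y=T\wedge C$ and $\delta=\mathbf 1\{T\le C\}$. Put $T^1=T$ if $E=1$ and $T^1=\infty$ otherwise. Each subject has an unobserved rank $U$, and we write
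$$\pi_{k\ell}(u)=\P(Z=\ell|U=u,W=k),\qquad \Pi_{k\ell}(u)=\int_0^u\pi_{k\ell}(v)\,dv.$$
The following assumptions of BFV are maintained throughout.
\begin{itemize}
\item[\textbf{(M)}]
\begin{itemize}
\item[(i)] $T^1=\varphi^1_Z(U)$ almost surely. For each $\ell$ there is $p_\ell\in(0,1)$ such that $\varphi_\ell^1$ is finite, continuous and strictly increasing on $[0,p_\ell)$, and infinite on $[p_\ell,1]$.
\item[(ii)] $U$ is uniform on $[0,1]$ and independent of $W$.
\item[(iii)] For each $(k,\ell)$ there is $u_{k\ell}\in[0,1]$ such that $\pi_{k\ell}>0$ a.e.\ on $[0,u_{k\ell})$ and $\pi_{k\ell}=0$ on $(u_{k\ell},1]$.
\end{itemize}
\item[\textbf{(C1)}] Given $(Z,W)$, the variables $C$ and $(T,E)$ are independent.
\end{itemize}
We call this \emph{Model I}. It leaves the timing of cause 2 unrestricted. \emph{Model II} adds the remaining part of the structural equation (2.3) of BFV:
\begin{itemize}
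\item[\textbf{(S)}] On $\{U>p_Z\}$ we have $T=\varphi^2_Z(U)$, where each $\varphi^2_\ell$ is continuous and strictly increasing on $(p_\ell,1)$.
\end{itemize}
A pair $(k,\ell)$ with $\P(Z=\ell|W=k)>0$ is a \emph{cell}. For other pairs we take $\pi_{k\ell}\equiv0$. BFV also make the next assumption, which we use only where stated.
\begin{itemize}
\item[\textbf{(C2)}] The upper endpoint of the support of $C$ has the same value $c_\ell$ in all cells of arm $\ell$.
\end{itemize}

\subsection{Quantities of interest}

We seek the quantile functions $\varphi^1_\ell$, the cause probabilities $p_\ell$ and the cumulative incidence functions
$$F^1_\ell(t)=\P(U<p_\ell,\ \varphi^1_\ell(U)\le t),\qquad t\in[0,\infty].$$
In Model II we also write $F^2_\ell(t)=\P(U>p_\ell,\ \varphi^2_\ell(U)\le t)$.

A \emph{structure} consists of the structural functions and the joint law of all variables. Two structures are \emph{equivalent} if the observables have the same law under both. A quantity is \emph{identified} if it takes the same value in every structure of the model that is equivalent to the true one. We mark the objects of such a structure with a tilde. Further assumptions are imposed on the true structure only.

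\section{Identification}\label{sec.ident}

\subsection{System of equations}

By (M)(ii), every structure satisfies
\begin{equation}\label{sys}
\sum_{\ell=1}^L\Pi_{k\ell}(u)=u,\qquad k=1,\dots,K,\quad u\in[0,1].
\end{equation}
The data reveal an initial part of each $\Pi_{k\ell}$, up to a relabeling of ranks that depends on $\ell$ but not on $k$. We first find the length of this part. We then ask when \eqref{sys} determines the relabeling.

\subsection{The role of censoring}

Fix a cell, let $\P_{k\ell}$ be the probability conditional on it, and put $\mathcal T=\{t:\P_{k\ell}(Y\ge t)>0\}$. Under (C1), the product-limit formula \citep{AJ} identifies
$$N^j_{k\ell}(t)=\P(T\le t,E=j,Z=\ell|W=k),\qquad j=1,2,\quad t\in\mathcal T.$$
If $\P_{k\ell}(T\in\mathcal T)=1$, these functions are known everywhere and we set $c_{k\ell}=\infty$. Otherwise we set $c_{k\ell}=\sup\mathcal T$, which is then the upper endpoint of the support of $C$ in the cell. In both cases $c_{k\ell}$ is identified, $N^j_{k\ell}$ is identified on $[0,c_{k\ell})$, and subjects with $T>c_{k\ell}$ are censored.

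We say that the cell has \emph{sufficient follow-up} if $\varphi^1_\ell(p_\ell-)<c_{k\ell}$ or $c_{k\ell}=\infty$. This allows failures from cause 2 after the end of the study.

\subsection{The role of the competing risk}

Under (S), the pair $(E,T)$ increases with $U$ in the lexicographic order. Once the failures from cause 1 have all been counted, those from cause 2 continue the count. We therefore define the \emph{horizon} of a cell by
$$h_{k\ell}=\begin{cases}u_{k\ell}\wedge\{p_\ell+F^2_\ell(c_{k\ell})\}&\text{in Model II, if the cell has sufficient follow-up},\\
u_{k\ell}\wedge F^1_\ell(c_{k\ell})&\text{in all other cases.}\end{cases}$$
Let $\eta_\ell$ be the largest horizon among the cells of arm $\ell$.

\begin{Lemma}\label{relabel}
In either model, consider a structure equivalent to the true one. For each $\ell$ there is a continuous, strictly increasing $g_\ell:[0,\eta_\ell]\to[0,1]$ with $g_\ell(0)=0$ such that, for every cell $(k,\ell)$:
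\begin{itemize}
\item[(a)] $\wt\Pi_{k\ell}(g_\ell(v))=\Pi_{k\ell}(v)$ for $v\le h_{k\ell}$, and for all $v\le\eta_\ell$ if $h_{k\ell}=u_{k\ell}$;
\item[(b)] $\wt h_{k\ell}=g_\ell(h_{k\ell})$, and $\wt h_{k\ell}=\wt u_{k\ell}$ if and only if $h_{k\ell}=u_{k\ell}$;
\item[(c)] $\wt\varphi^1_\ell(g_\ell(v))=\varphi^1_\ell(v)$ for $v<\eta_\ell$;
\item[(d)] $\wt p_\ell=g_\ell(p_\ell)$ if the cell has sufficient follow-up and $p_\ell<u_{k\ell}$.
\end{itemize}
\end{Lemma}

Let $e_\ell$ be the smallest horizon among the cells of arm $\ell$ with $h_{k\ell}<u_{k\ell}$, and let $e_\ell=\eta_\ell$ if there is no such cell. By (b), $\wt e_\ell=g_\ell(e_\ell)$. Put $\bar u=\min_\ell e_\ell$. The identity in (a) holds for all cells on $[0,\bar u]$.

In Model I under (C2), we have $h_{k\ell}=u_{k\ell}\wedge F^1_\ell(c_\ell)$ and $e_\ell=\eta_\ell=F^1_\ell(c_\ell)\wedge\max_ku_{k\ell}$. Thus $\bar u$ is exactly the threshold $u_Y$ of BFV. In Model II it is at least as large.

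\subsection{The role of the selection effect}

An arm that has passed its horizon affects only the equations in which it appears. Let $A_k$ be the set of arms $\ell$ such that $(k,\ell)$ is a cell. For a set $R$ of instrument values, put $A(R)=\bigcup_{k\in R}A_k$.

We say that $R$ and a set $B$ of arms \emph{can be paired} if there is a bijection from $R$ to $B$ sending each $k$ into $A_k$. A nonempty $R$ is a \emph{block} if it can be paired with $A(R)$. The equations of a block form a square subsystem of \eqref{sys}. We define
\begin{equation}\label{ustar}
u_\ell^*=\max_{\substack{R\text{ block}\\ \ell\in A(R)}}\ \min_{k\in R,\ m\in A_k}h_{km},
\end{equation}
with $u^*_\ell=0$ if there is no such block.

\subsection{Point identification}

We begin with the continuation step, adapted from \citet{F}.

\begin{Lemma}\label{cont}
Let $R$ be a nonempty set of instrument values, $B=A(R)$ and $0\le b\le\min_{\ell\in B}\eta_\ell$. Suppose that every cell with $k\in R$ has $h_{k\ell}\ge b$ or $h_{k\ell}=u_{k\ell}$. If $(\pi_{k\ell}(u))_{k\in R,\ell\in B}$ is right-continuous and has rank $|B|$ on $[0,b)$, then $g_\ell$ is the identity on $[0,b]$ for all $\ell\in B$.
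\end{Lemma}

Take $R=\{1,\dots,K\}$ and $b=\bar u$. Then right-continuity and full column rank on $[0,\bar u)$ already identify $\bar u$ and all the $\varphi^1_\ell$ on $[0,\bar u)$. To go further and obtain a converse, we assume that the matrix has no degeneracy other than that forced by its zeros.
\begin{itemize}
\item[\textbf{(R)}]
\begin{itemize}
\item[(i)] For every cell, $\pi_{k\ell}$ is continuous and positive on $[0,1)$.
\item[(ii)] If $R$ and $B$ can be paired, $(\pi_{k\ell}(u))_{k\in R,\ell\in B}$ is nonsingular for all $u\in[0,1)$.
\end{itemize}
\end{itemize}
This does not require $K\ge L$. Consider, for instance, a logit selection rule
$$\pi_{k\ell}(u)=\frac{\alpha_{k\ell}\lambda_\ell(u)}{\sum_{m\in A_k}\alpha_{km}\lambda_m(u)},\qquad \ell\in A_k,$$
with arbitrary positive continuous functions $\lambda_\ell$. Each minor in (ii) is a positive multiple of a nonzero polynomial in $\alpha$ that does not involve $u$. Hence (R) holds for almost every choice of positive weights $\alpha_{k\ell}$.

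Let $\mathcal P$ be the set of the values $p_m$ such that some cell of arm $m$ lacks sufficient follow-up. It has at most $L$ elements. We use the convention $\min\emptyset=1$.

\begin{Theorem}\label{main}
Consider Model I or Model II, assume (R), and fix an arm $\ell$.
\begin{itemize}
\item[(i)] The threshold $u^*_\ell$ and the quantiles $\varphi^1_\ell(u)$, $u<u^*_\ell$, are identified. If $p_\ell\le u^*_\ell$ and some cell of arm $\ell$ has sufficient follow-up, then $p_\ell$ and the whole function $\varphi^1_\ell$ are identified.
\item[(ii)] Let $u\in(u_\ell^*,p_\ell]$. Suppose that $u\notin\mathcal P$ in Model I, or that $u<\min\mathcal P$ in Model II. If $u<p_\ell$, then $\varphi^1_\ell(u)$ is not identified. If $u=p_\ell$, then $p_\ell$ is not identified. This remains true among structures that satisfy (R) and have the true law of $(C,Z,W)$.
\end{itemize}
In particular, if all cells have sufficient follow-up, $p_\ell$ is identified if and only if $p_\ell\le u^*_\ell$.
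\end{Theorem}

If the full matrix $(\pi_{k\ell}(u))$ has rank $L$, some block covers all arms, so that $u^*_\ell\ge\bar u$ for every $\ell$. With (R), (C2) and sufficient follow-up in all cells, BFV reach $\min_\ell p_\ell$, whereas Model II gives
$$\bar u=\min_\ell\{p_\ell+F^2_\ell(c_\ell)\}.$$
This level falls short of $1$ only because of censoring.

For a binary treatment, we can dispense with (R) on $[0,\bar u]$. Call $u\in(0,\bar u]$ \emph{relevant} if every neighborhood of $u$ in $[0,\bar u]$ contains a set of positive measure on which $\pi_{k2}$ is not the same for all $k$.

\begin{Theorem}\label{binary}
Consider Model I or Model II with $L=2$ and any $K$. For $0<u<\bar u\wedge p_\ell$, the quantile $\varphi^1_\ell(u)$ is identified if and only if $u$ is relevant. If $p_\ell<\bar u$, then $p_\ell$ is identified if and only if it is relevant. If $\bar u$ is relevant, it is identified.
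\end{Theorem}

The rank condition (G') of BFV makes every point of $(0,u_Y]$ relevant (see Appendix A). Theorem \ref{binary} therefore contains the binary case of their theorem.

\subsection{Partial identification}\label{sec.partial}

In this subsection we work in Model I under (C2), and we suppose that $e_\ell>0$ for all $\ell$. The support of $Y$ given $\{\delta E=1,Z=\ell\}$ has endpoints $\varphi^1_\ell(0)$ and $y_\ell=\varphi^1_\ell(e_\ell-)$. The functions $S_{k\ell}(t)=\P(T^1\ge t,Z=\ell|W=k)$ are identified for $t\le y_\ell$. Put $r_{k\ell}=S_{k\ell}(y_\ell)$.

A \emph{candidate} is a family $(\theta_\ell)_{\ell=1}^L$ of functions on $[0,1]$ with the following shape. For some $d_\ell\in(0,1)$, $\theta_\ell$ increases continuously and strictly from $\varphi^1_\ell(0)$ to $y_\ell$ on $[0,d_\ell]$, and equals $y_\ell$ afterwards. By Lemma \ref{relabel}, every equivalent structure yields the candidate $(\wt\varphi^1_\ell\wedge y_\ell)_\ell$, with $d_\ell=g_\ell(e_\ell)$. Given a candidate, define
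$$\sigma_{k\ell}(u)=S_{k\ell}(\theta_\ell(u)),\qquad D_k(u)=\sum_{\ell=1}^L\sigma_{k\ell}(u)-(1-u),\qquad Q_k(u)=\sum_{\ell:\,d_\ell<u}r_{k\ell}.$$

\begin{Theorem}\label{sharp}
A candidate equals $(\wt\varphi^1_\ell\wedge y_\ell)_\ell$ for some equivalent structure if and only if, for all $k$ and $\ell$:
\begin{itemize}
\item[(a)] $D_k$ is nondecreasing and $D_k\le Q_k$;
\item[(b)] $D_k'>0$ a.e.\ on $\{D_k<Q_k\}$, and $\sigma_{k\ell}'<0$ a.e.\ on $\{u<d_\ell:\sigma_{k\ell}(u)>0\}$.
\end{itemize}
\end{Theorem}

The moment inequalities defining the outer set of BFV are $D_k\ge0$. Condition (a) adds monotonicity and an upper bound. Condition (b) expresses the positivity in (M)(iii).

For $L=2$, the theorem gives explicit bounds for the arm that is still observed above $u_Y$. Suppose that $u_Y=e_1<e_2$, and let $t_0=\varphi^1_2(u_Y)$. Let $f_k$ be the density of $-dS_{k2}$ with respect to a common dominating measure $\nu$, and put
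$$\Lambda(t)=\int_{(t_0,t)}\max_kf_k\,d\nu,\qquad \omega=1-u_Y-\Lambda(y_2)-\max_kr_{k2}.$$

\begin{Proposition}\label{bounds}
Suppose in addition that $u_Y$ is relevant. Then $u_Y$ and $t_0$ are identified. For every $t\in(t_0,y_2]$, the identified set of $F^1_2(t)$ is an interval with endpoints
$$u_Y+\Lambda(t)\qquad\text{and}\qquad u_Y+\Lambda(t)+\omega.$$
We have $\omega=0$ if and only if $r_{k1}=0$ for some $k$. If some cell $(k,2)$ has sufficient follow-up and $p_2<u_{k2}$, the identified set of $p_2$ is that of $F^1_2(y_2)$.
\end{Proposition}

The width of the bounds thus passes from $0$ to $\omega$ at $t_0$ and then stays constant.

\section{Examples}\label{sec.ex}

\textbf{Two treatments and a control.} Let $A_1=\{1\}$, $A_2=\{1,2\}$ and $A_3=\{1,3\}$, so that subjects may refuse the treatment offered to them. Every pairing is unique, hence (R)(ii) follows from (R)(i). In Model I under (R)(i) and (C2), formula \eqref{ustar} gives
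$$u_1^*=e_1,\qquad u_2^*=e_1\wedge e_2,\qquad u_3^*=e_1\wedge e_3,$$
while $u_Y=e_1\wedge e_2\wedge e_3$.

\medskip\noindent
\textbf{Unequal follow-up.} Suppose that all pairs are cells and $K\ge L$. The blocks are the sets of $L$ instrument values. Hence $u^*_\ell$ is the $L$-th largest of the $K$ numbers $\min_mh_{km}$.

\medskip\noindent
\textbf{The second simulation design of BFV.} Here one instrument value excludes treatment. Under the other, a subject of rank $u$ is treated with probability $\Phi(4u-1)$, where $\Phi$ is the standard normal distribution function. The cause probabilities are $1/2$ without treatment and $3/4$ with it. Durations are at most $1$ and follow-up ends at $3/2$. BFV obtain $u_Y=1/2$.

In Model I, Proposition \ref{bounds} gives the sharp bounds
$$\frac34-\int_{1/2}^{3/4}\Phi(1-4u)\,du\approx0.731,\qquad \frac34+\int_{3/4}^{1}\Phi(1-4u)\,du\approx0.752$$
for the cause probability under treatment. The design also satisfies (S) and (R). In Model II both thresholds equal $1$, so both quantile functions and both cause probabilities are identified.

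\section{Conclusion}\label{sec.conc}

The threshold $u_Y$ is not, in general, the limit of point identification. Under (R), an arm remains identified as long as it belongs to a square subsystem whose cells are still observed. Under the full structural model, failures from the competing cause extend the observed range.

Some cases are not settled here. Theorem \ref{main} does not decide the quantile at the threshold itself, nor at the points of $\mathcal P$ above it. In Model II with insufficient follow-up, its converse covers only ranks below $\min\mathcal P$. The sharp set is derived for Model I only, and we have not studied estimation.

\appendix

\section{Appendix A: On the identification assumptions}

BFV state their theorem under one of two conditions on the densities $f_{k\ell}=(N^1_{k\ell})'$.

For $K=L=2$, their condition (G') requires the matrix $(f_{k\ell}(t_\ell))$ to be nonsingular on $[0,y_1)\times[0,y_2)$. If a point of $(0,u_Y]$ is not relevant, then $\pi_{1\ell}=\pi_{2\ell}$ a.e.\ on some open interval $I\subset(0,u_Y)$. The two rows are then equal for $t_\ell\in\varphi^1_\ell(I)$. Hence (G') makes every point relevant.

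For general $L$, their condition (G) requires $\rho_\mu\equiv0$ for all $\mu\in[0,1]$ whenever
$$\int_0^1\sum_\ell\rho_\mu(\ell,u)\,(\varphi^1_\ell+\mu\Delta_\ell)'(u)\,f_{k\ell}\big(\varphi^1_\ell(u)+\mu\Delta_\ell(u)\big)\,d\mu=0$$
for all $k$, all $u<u_Y$ and all $\Delta\ge0$ such that $\varphi^1_\ell+\Delta_\ell$ has a positive derivative and stays below $y_\ell$. We do not use (G), for the following reason.

Taken literally, (G) cannot hold, since $\rho_\mu$ may be nonzero for a single $\mu$. Suppose that the conclusion is required only for almost every $\mu$. If the implication is imposed for each $\Delta$ separately, it fails for $\Delta=0$ and $\rho_\mu=\mu-1/2$. If the premise ranges over all $\Delta$ at once, it does not give identification.

To see the last point, take $L=2$, no censoring, $\varphi^1_\ell(u)=-\log(1-2u)$ for $u<1/2$, and $Z$ independent of $(U,W)$. For constants $\Delta_\ell\ge0$, the premise reads
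$$\sum_\ell\P(Z=\ell)\int_0^1\rho_\mu(\ell,u)e^{-\mu\Delta_\ell}\,d\mu=0.$$
Let either constant tend to infinity. Uniqueness of the Laplace transform then gives $\rho_\mu(\ell,u)=0$ for almost every $\mu$, so this version of (G) holds. Yet no point is relevant, and by Theorem \ref{binary} no quantile in $(0,u_Y)$ is identified.

\section{Appendix B: Proof of identification results}

\subsection{Proof of Lemma \ref{relabel}}

Fix a cell and drop its indices, except in $u_{k\ell}$. By (M)(iii), $\Pi$ is an increasing homeomorphism from $[0,u_{k\ell}]$ onto $[0,\P(Z=\ell|W=k)]$. The same holds for $\wt\Pi$ on $[0,\wt u_{k\ell}]$. Put $g=\wt\Pi^{-1}\circ\Pi$.

Let $v<u_{k\ell}$. Since $N^1=\Pi\circ F^1$, we have
$$N^1(t)>\Pi(v)\iff F^1(t)>v\iff t>\varphi^1(v).$$
The same equivalences hold in the other structure, with $g(v)$ in place of $v$. The two structures share $c$ and the restriction of $N^1$ to $[0,c)$. Therefore
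\begin{equation}\label{q1}
\wt\varphi^1(g(v))\wedge c=\varphi^1(v)\wedge c,\qquad v<u_{k\ell}.
\end{equation}
As $v<F^1(c)$ if and only if $\varphi^1(v)<c$, the map $g$ sends $u_{k\ell}\wedge F^1(c)$ to $\wt u_{k\ell}\wedge\wt F^1(c)$.

Suppose that the hypothesis of (d) holds. Then \eqref{q1} gives $\wt\varphi^1\circ g=\varphi^1$ on $[0,p)$, so $\wt p\ge g(p)$. If $\wt p>g(p)$, continuity gives $\wt\varphi^1(g(p))=\varphi^1(p-)<\infty$. By sufficient follow-up this number is below $c$, which contradicts \eqref{q1} at $v=p$. Hence $\wt p=g(p)$, and the hypothesis of (d) holds in the other structure too. By symmetry, it holds in both structures or in neither. If it holds in neither, the horizon is $u_{k\ell}\wedge F^1(c)$ in both models.

If it holds in both and we are in Model II, we use $N^2(t)=\Pi(p+F^2(t))-\Pi(p)$. For $p<v<u_{k\ell}$, this gives
$$N^2(t)>\Pi(v)-\Pi(p)\iff p+F^2(t)>v\iff t>\varphi^2(v).$$
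Since $\Pi(v)-\Pi(p)=\wt\Pi(g(v))-\wt\Pi(\wt p)$, we obtain as before
\begin{equation}\label{q2}
\wt\varphi^2(g(v))\wedge c=\varphi^2(v)\wedge c,\qquad p<v<u_{k\ell}.
\end{equation}
Thus $\wt h=g(h)$ in every case.

By \eqref{q1} and \eqref{q2}, for $v<h$ and $v\ne p$, the number $g(v)$ is the unique rank at which the other structure produces the time and cause that the true one produces at $v$. This description does not involve $k$. By continuity, the maps $g$ of two cells of the same arm agree up to the smaller of their horizons.

Let $g_\ell$ be the restriction to $[0,\eta_\ell]$ of the map of a cell with horizon $\eta_\ell$. This gives (b), (c), (d) and the first part of (a). If $h_{k\ell}=u_{k\ell}\le v\le\eta_\ell$, then $g_\ell(v)\ge\wt u_{k\ell}$, and both sides of (a) equal $\P(Z=\ell|W=k)$. \hfill$\Box$

\subsection{Proof of Lemma \ref{cont}}

Let $s$ be the largest number in $[0,b]$ such that all $g_\ell$, $\ell\in B$, are the identity on $[0,s]$. Suppose that $s<b$. For $u>s$ close to $s$, the points $x_\ell=g_\ell^{-1}(u)$ lie in $(s,b)$, and they tend to $s$ as $u\downarrow s$. Lemma \ref{relabel}(a) and \eqref{sys} give, for $k\in R$,
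$$\sum_{\ell\in B}\Pi_{k\ell}(x_\ell)=\sum_{\ell\in B}\wt\Pi_{k\ell}(u)=u=\sum_{\ell\in B}\Pi_{k\ell}(u).$$
Hence
$$\sum_{\ell\in B}(x_\ell-u)\int_0^1\pi_{k\ell}\big(u+\lambda(x_\ell-u)\big)\,d\lambda=0,\qquad k\in R.$$
By right-continuity, the matrix of integrals tends to $(\pi_{k\ell}(s))$, which has full column rank. So $x_\ell=u$ for all $\ell\in B$ and all $u>s$ close to $s$. This contradicts the choice of $s$. \hfill$\Box$

\subsection{Proof of Theorem \ref{main}}

\textbf{Part (i).} Cells, and hence blocks, are determined by the law of $(Z,W)$. Let $R$ be a block and let $b$ be the smallest horizon among its cells. By (R) and Lemma \ref{cont}, $g_m$ is the identity on $[0,b]$ for all $m\in A(R)$. By Lemma \ref{relabel}(b), the smallest horizon of the block is also $b$ in the other structure. Maximizing over blocks, we find that $\wt u^*_\ell=u^*_\ell$ and that $g_\ell$ is the identity on $[0,u^*_\ell]$. Parts (c) and (d) of Lemma \ref{relabel} finish the proof, since $u_{k\ell}=1$ in every cell.

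\medskip\noindent
\textbf{Part (ii).} Denote the rank under study by $u_0$, and let
$$R=\{k: h_{km}\ge u_0\text{ for all }m\in A_k\}.$$
Since $u_0>u^*_\ell$, no block contained in $R$ covers $\ell$. For each $k\notin R$, choose an arm $a(k)\in A_k$ with $h_{k,a(k)}<u_0$.

\medskip\noindent
\emph{Step 1: the arms to be moved.} We claim that there are $R'\subset R$ and a set of arms $B'\not\ni\ell$, possibly both empty, which can be paired and satisfy
\begin{equation}\label{closed}
A_k\cap(B'\cup\{\ell\})=\emptyset\qquad\text{for all }k\in R\setminus R'.
\end{equation}
The argument is the one behind the decomposition of \citet{DM}.

Take a maximum matching in the bipartite graph that joins $k\in R$ to the arms in $A_k$. Whenever an arm $m$ is matched with $k$, draw an arrow from $m$ to each arm of $A_k$. If all arms reachable from $\ell$, including $\ell$, were matched, their partners would form a block covering $\ell$. So there is a path of distinct arms $\ell=m_0\to\dots\to m_j$, $j\ge0$, with $m_j$ unmatched. Giving the partner of $m_i$ to $m_{i+1}$ for each $i<j$ produces a maximum matching in which $\ell$ is unmatched.

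For this new matching, let $R'$ be the set of instrument values reachable from $\ell$ by alternating paths. Each of them is matched, since otherwise the matching could be enlarged. Let $B'$ be the set of their partners. Every $k\in R$ adjacent to $B'\cup\{\ell\}$ is reachable, which proves \eqref{closed}.

\medskip\noindent
\emph{Step 2: the relabeling.} Put $X_\ell(u,s)=u+s$, and $X_m(u,s)=u$ for $m\notin B'\cup\{\ell\}$. By (R), the matrix $(\pi_{km}(u_0))_{k\in R',m\in B'}$ is nonsingular. The implicit function theorem gives $C^1$ functions $X_m(u,s)$, $m\in B'$, defined near $(u_0,0)$, such that $X_m(u,0)=u$ and
\begin{equation}\label{ift}
\sum_m\Pi_{km}(X_m(u,s))=u
\end{equation}
for $k\in R'$. By \eqref{closed} and \eqref{sys}, equation \eqref{ift} holds for all $k\in R$.

Choose a small open interval $I\ni u_0$, with closure in $(0,1)$, such that $\inf I>h_{k,a(k)}$ for all $k\notin R$. In Model I we also require its closure to avoid $\mathcal P$. In Model II we require $\sup I<\min\mathcal P$. Let $\beta$ be smooth, with compact support in $I$ and $\beta(u_0)=1$. Define $x_m(u)=X_m(u,\epsilon\beta(u))$ on $I$ and $x_m(u)=u$ elsewhere. As $\epsilon\to0$, $x_m$ tends to the identity in $C^1$. For small $\epsilon>0$, it is therefore an increasing diffeomorphism of $[0,1]$ that maps $I$ onto $I$.

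\medskip\noindent
\emph{Step 3: the selection probabilities.} In the cells $(k,a(k))$, $k\notin R$, put $\wt\pi_{k,a(k)}=1-\sum_{m\ne a(k)}\wt\pi_{km}$. For all other pairs, put
$$\wt\pi_{km}(u)=\pi_{km}(x_m(u))\,x_m'(u).$$
Every row sums to one; for $k\in R$ this follows by differentiating \eqref{ift}. The array $\wt\pi$ is continuous, equals $\pi$ outside the support of $\beta$, and tends to $\pi$ uniformly. It therefore satisfies (R) for small $\epsilon$. Since $x_m(I)=I$, we also have $\int_I\wt\pi_{km}=\int_I\pi_{km}$ in every cell.

\medskip\noindent
\emph{Step 4: the equivalent structure.} We may assume that $C$ is independent of $(U,T,E)$ given $(Z,W)$. Indeed, by (C1), replacing $C$ by a conditionally independent copy does not change the law of the observables. Put $\wt\varphi^1_m=\varphi^1_m\circ x_m$ and $\wt p_m=x_m^{-1}(p_m)$. In Model II, put also $\wt\varphi^2_m=\varphi^2_m\circ x_m$.

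Call a subject \emph{exceptional} if $W\notin R$, $Z=a(W)$ and $U\in I$. For all other subjects, set $\wt U=x_Z^{-1}(U)$ and keep $(T,E)$. For an exceptional subject in the cell $(k,a)$, draw $\wt U$ independently from the density proportional to $\wt\pi_{ka}$ on $I$. By Step 3, $(\wt U,Z)$ has density $\wt\pi_{km}(u)$ given $W=k$. So $\wt U$ is uniform and independent of $W$.

It remains to give outcomes to the exceptional subjects. If $(k,a)$ has sufficient follow-up, then $p_a\le h_{ka}<\inf I$. Otherwise $p_a\in\mathcal P$. In both cases $I$ lies on one side of $p_a$, and $\wt p_a=p_a$. There are three possibilities.
\begin{itemize}
\item $I$ lies below $p_a$. Then $F^1_a(c_{ka})=h_{ka}<\inf I$, so $\varphi^1_a>c_{ka}$ on $I$. Assign cause 1 and time $\wt\varphi^1_a(\wt U)$. The subject is censored in both structures.
\item $I$ lies above $p_a$, in Model I. Keep $(T,E)$. This is allowed, because $E=2$ and the timing of cause 2 is unrestricted.
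\item $I$ lies above $p_a$, in Model II. As $\sup I<\min\mathcal P$, the cell has sufficient follow-up. Hence $p_a+F^2_a(c_{ka})<\inf I$, and $\varphi^2_a>c_{ka}$ on $I$. Assign cause 2 and time $\wt\varphi^2_a(\wt U)$. The subject is censored in both structures.
\end{itemize}
The construction does not use $C$, so (C1) holds. The observables are almost surely unchanged. Finally, $x_\ell(u_0)=u_0+\epsilon$. Thus $\wt\varphi^1_\ell(u_0)\ne\varphi^1_\ell(u_0)$ if $u_0<p_\ell$, and $\wt p_\ell\ne p_\ell$ if $u_0=p_\ell$. \hfill$\Box$

\subsection{Proof of Theorem \ref{binary}}

\textbf{Sufficiency.} We use an iteration familiar from \citet{T} and from the study of reparametrizations of paths \citep{FR}. Define the continuous curve
$$\Gamma(v)=\big(\Pi_{k2}(v)-\Pi_{12}(v)\big)_{k=1}^K=-\big(\Pi_{k1}(v)-\Pi_{11}(v)\big)_{k=1}^K,$$
where the equality comes from \eqref{sys}. Define $\wt\Gamma$ likewise. A point is relevant if and only if $\Gamma$ is constant on none of its neighborhoods in $[0,\bar u]$. By Lemma \ref{relabel}(a),
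$$\wt\Gamma\circ g_1=\Gamma=\wt\Gamma\circ g_2\qquad\text{on }[0,\bar u].$$

Let $u$ be relevant and suppose that $g_1(u)<g_2(u)$. Let $O$ be the connected component of $\{v\in[0,\bar u]:g_1(v)<g_2(v)\}$ that contains $u$, and let $\alpha=\inf O$. Then $g_1(\alpha)=g_2(\alpha)$. For $v\in O$ we have $g_2(\alpha)<g_1(v)<g_2(v)$. So $\tau(v)=g_2^{-1}(g_1(v))$ is well defined, lies in $(\alpha,v)$, and satisfies $\Gamma(\tau(v))=\Gamma(v)$.

The iterates $\tau^n(v)$ decrease. Their limit is $\alpha$, because $\tau$ is continuous and has no fixed point in $O$. Hence $\Gamma=\Gamma(\alpha)$ on $O$, which contradicts relevance. The case $g_1(u)>g_2(u)$ is symmetric. Thus $g_1(u)=g_2(u)$, and \eqref{sys} gives
$$g_1(u)=\wt\Pi_{11}(g_1(u))+\wt\Pi_{12}(g_2(u))=\Pi_{11}(u)+\Pi_{12}(u)=u.$$

So $g_1$ and $g_2$ fix every relevant point. The claim on quantiles follows from Lemma \ref{relabel}(c), and the claim on $\bar u$ from $\wt e_\ell=g_\ell(e_\ell)$. If $p_\ell<\bar u$, some cell has $h_{k\ell}>p_\ell$. This cell satisfies the hypothesis of Lemma \ref{relabel}(d), which gives the claim on $p_\ell$.

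\medskip\noindent
\textbf{Necessity.} Suppose that $u\in(0,\bar u)$ is not relevant. On some interval $I=(\alpha,\alpha')\subset(0,\bar u)$ containing $u$, we have $\pi_{k\ell}=\pi_\ell$ a.e., with $\pi_\ell$ not depending on $k$. Both $\pi_1$ and $\pi_2$ are positive a.e.\ on $I$, because $\bar u\le\max_ku_{k\ell}$.

Let $\zeta$ be a positive constant on $(\alpha,u)$ and a negative constant on $[u,\alpha')$, with $|\zeta|\le1/2$ and $\int_I\zeta\pi_1\pi_2=0$. Put
$$\wt\pi_1=\pi_1+\zeta\pi_1\pi_2,\qquad\wt\pi_2=\pi_2-\zeta\pi_1\pi_2.$$
These functions are positive a.e., sum to one, and have the same integrals over $I$ as $\pi_1$ and $\pi_2$. Define $x_\ell$ on $I$ by $\int_\alpha^{x_\ell(v)}\pi_\ell=\int_\alpha^v\wt\pi_\ell$, and let it be the identity elsewhere. It is an increasing homeomorphism of $[0,1]$, and $x_\ell(u)\ne u$ for $\ell=1,2$.

Keep $(T,E,C,Z,W)$, set $\wt U=x_Z^{-1}(U)$, and compose the structural functions of arm $\ell$ with $x_\ell$. The new selection probabilities are $\wt\pi_\ell$ on $I$ and $\pi_{k\ell}$ elsewhere. This is an equivalent structure of the same model. It changes $\varphi^1_\ell(u)$ if $u<p_\ell$, and it changes $p_\ell$ if $u=p_\ell$. \hfill$\Box$

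\subsection{Proof of Theorem \ref{sharp}}

\textbf{Necessity.} For the candidate of an equivalent structure, $\sigma_{k\ell}(u)=\int_{u\wedge d_\ell}^1\wt\pi_{k\ell}$. Together with \eqref{sys}, this gives
$$D_k(u)=\sum_{\ell:\,d_\ell<u}\int_{d_\ell}^u\wt\pi_{k\ell},\qquad Q_k(u)-D_k(u)=\sum_{\ell:\,d_\ell<u}\int_u^1\wt\pi_{k\ell}.$$
This proves (a). Assumption (M)(iii) is equivalent to
\begin{equation}\label{pos}
\wt\pi_{k\ell}(u)>0\quad\text{for a.e.\ $u$ such that }\int_u^1\wt\pi_{k\ell}>0,
\end{equation}
and (b) follows.

\medskip\noindent
\textbf{Sufficiency.} Fix $k$. We have $D_k(0)=0$, $D_k(1)=Q_k(1)$ and
$$D_k(u)+\sum_\ell\{\sigma_{k\ell}(0)-\sigma_{k\ell}(u)\}=u.$$
All terms on the left are nondecreasing, so all are Lipschitz. By (a), $D_k=0$ up to $\min_\ell d_\ell$. Put $\wt\pi_{k\ell}=-\sigma_{k\ell}'$ on $[0,d_\ell]$. We now place the remaining mass $r_{k\ell}$ on $(d_\ell,1]$, by sharing the density $D_k'(u)$ among the arms with $d_\ell<u$.

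Proceed from left to right over consecutive points $d<d'$ of $\{d_1,\dots,d_L,1\}$. For $d_\ell\le d$, let $n_\ell=r_{k\ell}-\int_{d_\ell}^d\wt\pi_{k\ell}$ be the mass not yet placed. By induction, these numbers are nonnegative and their sum is $n=Q_k(d')-D_k(d)$.

If $n=0$, then $D_k$ is constant on $[d,d']$ by (a), and we put $\wt\pi_{k\ell}=0$ on $(d,d']$ for these arms. Otherwise we put $\wt\pi_{k\ell}=(n_\ell/n)D_k'$. The mass of arm $\ell$ left at $u\in(d,d']$ is then
$$\frac{n_\ell}{n}\,\{Q_k(u)-D_k(u)\}.$$
It is nonnegative by (a), and it vanishes at $u=1$. Where it is positive, $\wt\pi_{k\ell}>0$ a.e.\ by (b). Hence $\sum_\ell\wt\pi_{k\ell}=1$ a.e., $\int_{d_\ell}^1\wt\pi_{k\ell}=r_{k\ell}$, and \eqref{pos} holds on $(d_\ell,1]$. On $[0,d_\ell]$, \eqref{pos} is the second half of (b).

Set $\wt p_\ell=d_\ell$ and $\wt\varphi^1_\ell=\theta_\ell$ on $[0,d_\ell)$, and keep $(T,C,Z,W)$. If $T^1<y_Z$, set $\wt E=1$ and $\wt U=\theta_Z^{-1}(T)$. Otherwise set $\wt E=2$ and draw $\wt U$ independently from the density proportional to $\wt\pi_{WZ}$ on $(d_Z,1]$.

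Then $(\wt U,Z)$ has density $\wt\pi_{k\ell}$ given $W=k$, so (M) holds. Since $\wt E$ is a function of $(T,E,Z)$, (C1) holds too. The cause changes only when $y_Z\le T^1<\infty$. Such subjects are almost surely censored, by the definition of $y_\ell$. The new structure is therefore equivalent to the true one. \hfill$\Box$

\subsection{Proof of Proposition \ref{bounds}}

By the proof of Theorem \ref{binary}, $u_Y$ is identified and $g_2(u_Y)=u_Y$. By Lemma \ref{relabel}(c), $t_0$ is identified as well. Fix $t\in(t_0,y_2]$, and put $v=F^1_2(t)\in(u_Y,e_2]$ and $\bar\pi=\max_k\pi_{k2}$. A change of variables gives $\Lambda(t)=\int_{u_Y}^v\bar\pi$. Since $r_{k2}=\int_{e_2}^1\pi_{k2}$, we obtain
$$\omega=\int_{u_Y}^{e_2}\min_k\pi_{k1}+\min_k\int_{e_2}^1\pi_{k1}.$$
Both terms vanish if $r_{k1}=\int_{u_Y}^1\pi_{k1}=0$ for some $k$. Otherwise $u_{k1}>u_Y$ for all $k$, and the first term is positive.

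\medskip\noindent
\textbf{Validity.} In any equivalent structure, $\wt F^1_2(t)=g_2(v)$ by Lemma \ref{relabel}(c) and continuity. Since $\wt\pi_{k2}\le1$, Lemma \ref{relabel}(a) shows that $g_2-\Pi_{k2}$ is nondecreasing on $[0,e_2]$ and that $1-g_2(e_2)\ge r_{k2}$, for every $k$. In particular $g_2'\ge\bar\pi$ a.e. The increments of an increasing function dominate the integrals of its derivative. Therefore
$$u_Y+\int_{u_Y}^v\bar\pi\ \le\ g_2(v)\ \le\ 1-\max_kr_{k2}-\int_v^{e_2}\bar\pi.$$
These are the stated endpoints. This settles the case $\omega=0$.

\medskip\noindent
\textbf{Sharpness.} Let $0<s<\omega$. Choose a positive step function $q$ on $(u_Y,e_2)$ with $\int_{u_Y}^vq=s$ and $\int_{u_Y}^{e_2}q<\omega$. Let $g$ be the identity on $[0,u_Y]$, and let
$$g(x)=u_Y+\int_{u_Y}^x(\bar\pi+q),\qquad x\in[u_Y,e_2].$$
This map is bi-Lipschitz, and $d_2=g(e_2)<1-\max_kr_{k2}$. Consider the candidate with $\theta_1=\varphi^1_1\wedge y_1$ and $\theta_2=\varphi^1_2\circ g^{-1}$ on $[0,d_2)$.

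On $[0,u_Y]$ it coincides with the true candidate, so the conditions of Theorem \ref{sharp} hold there. For a.e.\ $x\in(u_Y,e_2)$,
$$-\sigma_{k2}'(g(x))=\frac{\pi_{k2}(x)}{\bar\pi(x)+q(x)}<1,$$
and this ratio is positive when $x<u_{k2}$. Hence $D_k'=1+\sigma_{k2}'>0$ a.e.\ on $(u_Y,1)$. Moreover,
$$D_k(d_2)=r_{k1}+r_{k2}-(1-d_2)<r_{k1},\qquad D_k(1)=r_{k1}+r_{k2},$$
so $D_k\le Q_k$. By Theorem \ref{sharp}, some equivalent structure has $\wt F^1_2(t)=g(v)=u_Y+\Lambda(t)+s$.

Finally, under the last hypothesis of the proposition, $e_2=p_2$. Lemma \ref{relabel}(d) then gives $\wt p_2=g_2(e_2)=\wt F^1_2(y_2)$ in every equivalent structure. \hfill$\Box$

\end{document}
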